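# Detection of an arbitrary high-dimensional signal in Gaussian noise away from critical amplitudes

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G10, 62G20, 62B15.

*Key words and phrases.* Minimax hypothesis testing, adaptive hypothesis testing, asymptotics of error probabilities, limit experiments, sharp thresholds.

## Abstract

A vector $x=tv+\xi$ is observed, where $\xi$ is standard Gaussian and $t>0$ is an amplitude. One tests $v=0$ against a set of signals or a prior. Ingster found the sharp asymptotics of the errors for multi-channel and $l_p$-ball alternatives and studied adaptation to their parameters. We determine the form of the sharp asymptotics for arbitrary alternatives, at all but exceptional amplitudes.

For every set of signals, and all $t$ outside a set of logarithmic measure $\varepsilon$, the minimax problem splits with accuracy $\varepsilon$ into an easily detectable part and a Gaussian shift problem whose dimension is bounded in terms of $\varepsilon$ and the level. For every sequence of priors, along a subsequence and for all but countably many $t$, the likelihood ratio converges to a multiple of that of a randomly shifted Gaussian sequence. Strictly inside the range of contiguity, and up to subsequences, the limit is log-normal if and only if the scalar products of independent signals are asymptotically independent.

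Suppose the alternative is an orbit of a group with no small nontrivial representations in polynomials of fixed degree. Then, along a subsequence, the minimax second kind error tends to zero above a critical amplitude and to $\Phi(z_\alpha-u)$ below it. Here $u^2=\log Ee^{t^2Q}$, and $Q$ is the limit in law of the scalar product of two random signals. We also find the exact adaptive error for finitely many such orbits below their critical amplitudes. We do not compute the critical amplitudes or describe the behaviour at them.

## 1 Statement of the problems

Let $P_v$ and $E_v$ be the law and expectation for $x=v+\xi$, where $\xi$ is standard Gaussian in $R^N$. For $V\subset R^N$ and $\alpha\in(0,1)$ the minimax second kind error is
$$\beta(\alpha,V)=\inf_{\psi:\,E_0\psi\le\alpha}\ \sup_{v\in V}E_v(1-\psi),\qquad \beta(\alpha,\emptyset)=0,$$
where tests $\psi$ take values in $[0,1]$. The function $t\mapsto\beta(\alpha,tV)$ does not increase, since one can add noise and rescale.

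For a finite measure $\mu$ on $R^N$ put
$$P_{\mu,t}=\int P_{tv}\,\mu(dv),\qquad L_{\mu,t}=dP_{\mu,t}/dP_0 .$$
For a prior $\pi$, the Neyman–Pearson lemma gives the least second kind error against $P_{\pi,t}$:
$$\beta(\alpha,\pi,t)=\max_{0\le\lambda\le1/\alpha}\big(E_0\min(L_{\pi,t},\lambda)-\lambda\alpha\big).\tag{1.1}$$
The *overlap* is $R=\langle v,v'\rangle$, where $v,v'$ are independent with law $\pi$. In asymptotic statements $n\to\infty$ and the dimensions $N=N_n$ are arbitrary. We write $\Phi$ for the normal distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $\Rightarrow$ for convergence in law.

In the problems of Ingster [15, 16, 17] the error often has the Gaussian form
$$\beta=\Phi(z_\alpha-u)+o(1).\tag{1.2}$$
The optimal tests combine asymptotically normal statistics with a thresholding rule. In some of his examples the error falls from $1-\alpha$ to $0$ gradually as $t$ grows, and in others it falls within a factor $1+o(1)$. The proofs rest on least favourable priors of product form. This leaves four questions.

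1. Which asymptotics, and which structure of tests, are possible for an arbitrary alternative?
2. When does (1.2) hold, and what is $u$?
3. What separates gradual from abrupt transitions?
4. When is adaptation possible without loss?

Section 2 recalls earlier work. The results and examples are in Section 3. Section 4 treats Bayesian problems, which give the lower bounds, and Section 5 constructs the tests. Auxiliary lemmas are proved in the Appendix. The letter $B$ denotes positive constants that do not depend on $n$.

## 2 Previous results

### 2.1 Product priors

Let each of $n$ coordinates independently equal $\pm b$ with total probability $h$, and $0$ otherwise. Ingster [15, 16] found three types of asymptotics. The Gaussian type is (1.2), with
$$u^2=2nh^2\sinh^2(b^2/2)\tag{2.1}$$
when $b$ is well below $\sqrt{(\log n)/2}$. For larger $b$ there are an infinitely divisible type and a degenerate type, $\beta\to c(1-\alpha)$.

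In [17] he treated unknown parameters. Adaptation is free when $b$ is small or very large, and he found its exact price for intermediate growing $b$.

### 2.2 Low-rank priors

Formula (1.2) is also known for several spiked matrix models. The first result of this kind is the spin glass theorem of Aizenman, Lebowitz and Ruelle [3]. Later proofs use spherical integrals [24], cycle counts with a second moment condition [4], or the cavity method [10, 11]. El Alaoui, Krzakala and Jordan [11] reach the detection threshold for a symmetric rank-one spike with bounded independent entries. Each of these methods uses the structure of its model.

### 2.3 Arbitrary alternatives

General bounds in terms of the overlap are given in [2, 1]. Zheng and Wang [26] determine the detection radius of an arbitrary set up to a constant factor. Such bounds do not give the limits of the errors. Janssen [18] showed that, on alternatives of bounded norm, a test has appreciable power only in finitely many directions. Theorem 3.1 below has no bound on the norm, and polynomials replace directions.

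### 2.4 Sources of the method

We use Borell's reverse hypercontractivity [5, 20]. It was applied to testing by Liu, van Handel and Verdú [19], and to the amplification of tests by Nagda and Wein [21]. Lemma 4.1 is of that kind. Lemma 4.2 is a variant of the argument of [26, Theorem 2].

The decomposition of Gaussian polynomials into nearly normal ones is due to De and Servedio [9] and, for sequences, to Herry, Malicet and Poly [14]. De, Mossel and Neeman [8] used it to reduce dimension in noise stability problems. We prove the version needed here. The four-cycle and multiplicity arguments come from the theory of quasirandom graphs [7] and groups [13].

## 3 Main results

For a polynomial $p$ on $R^N$ put $\hat p(x)=Ep(x+\sqrt{-1}\,\xi)$. This replaces monomials by Hermite polynomials, and $E_v\hat p=p(v)$. Put $(p,q)=E_0\hat p\hat q$ and $\|p\|^2=(p,p)$.

### 3.1 The case of arbitrary sets

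**Theorem 3.1.** *For any $\alpha,\varepsilon,\rho\in(0,1)$ there is $m=m(\alpha,\varepsilon,\rho)$ with the following property. For every $N$ and every $V\subset R^N$ there are homogeneous polynomials $p=(p_1,\dots,p_k)$, $0\le k\le m$, and a partition $V=V'\cup V''$ such that:*

*(a) for all $v\in V'\cup\{0\}$, the law of $\hat p(x)$ under $P_v$ is within $\varepsilon$ of $N(p(v),I_k)$ in total variation;*

*(b) $\beta(\varepsilon,V'')\le\varepsilon$;*

*(c) the detection problem for the set $p(V')\subset R^k$ satisfies*
$$\beta(\alpha,V)-\varepsilon\le\beta(\alpha,p(V'))\le\beta(\alpha,\rho V)+\varepsilon .$$

*The degrees are at most $B(1-\rho)^{-2}\log(5/(\alpha\varepsilon))$, where $B$ is absolute.*

**Remark 3.1.** By monotonicity,
$$\int_0^\infty\big(\beta(\alpha,\rho tV)-\beta(\alpha,tV)\big)\frac{dt}t\le\log\frac1\rho .$$
Apply the theorem to $tV$ with $\rho=e^{-\varepsilon^2}$. For all $t$ outside a set of $dt/t$-measure at most $\varepsilon$, the minimax error is then within $2\varepsilon$ of that of the reduced problem. A nearly minimax test combines a function of $\hat p(x)$ with the test from (b). So the structure of Ingster's tests extends to all alternatives. The proof gives no explicit bound on $m$.

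### 3.2 The case of arbitrary priors

Write a homogeneous polynomial of degree $d$ as $p(y)=\langle T,y^{\otimes d}\rangle$ with a symmetric tensor $T$. For $0<j<d$ let $T_j$ be $T$ viewed as an operator from $(R^N)^{\otimes j}$ to $(R^N)^{\otimes(d-j)}$.

A *Gaussian system* is an at most countable family of sequences $p_{n,i}$ of homogeneous polynomials, of degrees $d_i\ge1$, with two properties:

- $(p_{n,i},p_{n,k})\to\delta_{ik}$;
- the tensor of each $p_{n,i}$ satisfies $\|T_j\|_{\rm op}\to0$ for $0<j<d_i$.

We put $G_{n,i}=\hat p_{n,i}$. The normalized $\chi^2$ statistic is the simplest nonlinear example. Let $Z=(Z_i)$ be independent standard normal variables. For $w=(w_i)$ put $w(t)=(t^{d_i}w_i)$.

Measurable functions $\tau_n:R^N\to[0,\infty]$ are *critical* for priors $\pi_n$ if the following hold for all $s,t>0$.

**C1.** If $t<s$ and $\mu_n$ is the restriction of $\pi_n$ to $\{\tau_n>s\}$, then the $L_{\mu_n,t}$ are uniformly integrable under $P_0$.

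**C2.** If $t>s$, there are nonrandomized tests with $E_0\psi_n\to0$ and $\sup_{\tau_n(v)\le s}E_{tv}(1-\psi_n)\to0$.

Thus $\tau_n(v)$ is the amplitude at which the signal $v$ becomes visible.

**Theorem 3.2.** *Let $\pi_n$ be any priors and $v\sim\pi_n$. Along a subsequence there are critical functions $\tau_n$ and a Gaussian system with the following properties.*

*1) $(\tau_n(v),p_n(v))\Rightarrow(\tau,w)$ in the product of extended real lines. All $w_i$ are a.s. finite on $\{\tau>0\}$.*

*2) Let $Z$ be independent of $(\tau,w)$, and let $t>0$ satisfy $P(\tau=t)=0$. The measure $P(Z+w(t)\in\cdot\,,\ \tau>t)$ has a density $\Lambda_t$ with respect to the law of $Z$. Under $P_0$,*
$$(G_n,L_{\pi_n,t})\Rightarrow(Z,\Lambda_t(Z)).$$
*Consequently*
$$\beta(\alpha,\pi_n,t)\to\max_{\lambda\ge0}\big(E\min(\Lambda_t,\lambda)-\lambda\alpha\big).\tag{3.1}$$

In the limit, the signal is either seen with certainty or acts as a random shift. Densities of random shifts are total masses of Gaussian multiplicative chaoses [25].

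The next theorem tells when the shift is nonrandom. Let $v_1,\dots,v_4$ be independent with law $\pi_n$, put $R_{ij}=\langle v_i,v_j\rangle$, and consider the assumption

**I.** $(R_{12},R_{23},R_{34},R_{41})$ converges in law to four independent copies of a real random variable $Q$.

Put
$$u^2(t)=\log Ee^{t^2Q}.\tag{3.2}$$

**Theorem 3.3.** *1) Assume I. Let $\tau_n$ be critical functions with $\tau_n(v)\Rightarrow\tau$. If $P(\tau=t)=0$ and $c(t)=P(\tau>t)>0$, then $0\le u^2(t)<\infty$. Under $P_0$,*
$$L_{\pi_n,t}\Rightarrow c(t)\,e^{u(t)\zeta-u^2(t)/2},\qquad\zeta\sim N(0,1),$$
*and*
$$\beta(\alpha,\pi_n,t)\to c(t)\,\Phi(z_\alpha-u(t)).\tag{3.3}$$
*In particular, if I holds and $P_{\pi_n,s}$ is contiguous to $P_0$, these limits hold with $c(t)=1$ for all $t<s$, along the whole sequence.*

*2) Conversely, let $P_{\pi_n,s}$ be contiguous to $P_0$. Suppose that for one $t\in(0,s)$ and some finite $u\ge0$ we have $\beta(\alpha,\pi_n,t)\to\Phi(z_\alpha-u)$ for all $\alpha$. Then every subsequence has a further subsequence on which I holds.*

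Formula (3.3) joins the Gaussian and degenerate forms. Only the weak limit of the overlap enters (3.2). The second moment $E_0L_{\pi_n,t}^2=Ee^{t^2R}$ may diverge, or even be infinite for every $n$.

### 3.3 The case of invariant alternatives

Let $\Gamma_n$ be compact groups of orthogonal transformations of $R^N$. For an orbit, overlaps refer to its invariant prior. Consider the assumption

**S.** For every fixed $d$, the least dimension of a nontrivial irreducible subrepresentation of $\Gamma_n$ in the polynomials of degree $d$ tends to infinity. (The minimum of the empty set is infinite.)

**Remark 3.2.** Assumption S holds for permutations, signed permutations and orthogonal transformations acting on arrays of fixed order and side $n$, jointly or separately on the indices.

Indeed, for $n\ge6$ the commutator subgroup of each of these three groups is normally generated by the alternating group. It therefore acts trivially in every representation of dimension less than $n-1$. For large $n$, a monomial of degree $d$ leaves two index values unused, so it is fixed by an element of every coset of the commutator subgroup. Hence a polynomial of degree $d$ invariant under that subgroup is invariant under the whole group.

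Let $\kappa_d$ denote the $d$-th cumulant, and put $k_{n,d}(y)=\kappa_d(\langle v,y\rangle)/d!$ for $v\sim\pi_n$.

**Theorem 3.4.** *Assume S and let $V_n$ be any orbit of $\Gamma_n$. Every subsequence has a further subsequence and a number $t^*\in[0,\infty]$ with the following properties.*

*1) If $t^*>0$, the overlap converges in law to some $Q$. For all $\alpha$,*
$$\beta(\alpha,tV_n)\to\begin{cases}\Phi(z_\alpha-u(t))>0,&0<t<t^*,\\ 0,&t>t^*.\end{cases}$$

*2) Let $0<t<t^*$. All cumulants of $Q$ are nonnegative, and $u_D^2=\sum_{d=1}^Dt^{2d}\kappa_d(Q)/d!$ increases to $u^2(t)$. If $u_D>0$, the test that rejects when*
$$\sum_{d=1}^Dt^d\,\hat k_{n,d}(x)>z_\alpha u_D\tag{3.4}$$
*has limiting level $\alpha$ and limiting second kind error $\Phi(z_\alpha-u_D)$, uniformly on $tV_n$.*

So below the critical amplitude, explicit polynomials of bounded degree come arbitrarily close to the minimax error.

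The following criterion is an analogue of Friedgut's theorem [12] that coarse thresholds have a local cause. It does not need S.

**Corollary 3.1.** *Let $V_n$ be orbits of any compact orthogonal groups. Fix $\alpha$, and suppose $\beta(\alpha,V_n)$ stays in a compact subset of $(0,1-\alpha)$. Then*
$$\beta(\alpha,tV_n)\to1-\alpha\ \text{ for all }t<1,\qquad\beta(\alpha,tV_n)\to0\ \text{ for all }t>1\tag{3.5}$$
*if and only if the overlap tends to $0$ in probability.*

An adaptive problem is a union of orbits $V_n(\theta)$.

**Theorem 3.5.** *Assume S.*

*1) For given $\alpha,\varepsilon,\rho$ there is $m$ such that, for $n\ge m$ and every union $V$ of orbits, the conclusion of Theorem 3.1 holds with invariant $p$, $V'$, $V''$. Thus each orbit in $V'$ becomes one point of $R^k$.*

*2) Let $\Theta$ be a fixed finite set. Suppose that $\liminf\beta(\alpha,sV_n(\theta))>0$ for each $\theta\in\Theta$. Suppose also that the scalar product of independent uniform points of $V_n(\theta)$ and $V_n(\theta')$ converges in law to $Q_{\theta\theta'}$. For $0<t<s$,*
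$$K_t(\theta,\theta')=\log Ee^{t^2Q_{\theta\theta'}}$$
*is the Gram matrix of some vectors $y_\theta\in R^{|\Theta|}$, and*
$$\beta\Big(\alpha,\bigcup_\theta tV_n(\theta)\Big)\to\beta(\alpha,\{y_\theta:\theta\in\Theta\}).$$
*Let $\theta_*$ minimize $K_t(\theta,\theta)$. This limit equals $\max_\theta\lim\beta(\alpha,tV_n(\theta))$, so that adaptation has no loss, if and only if $K_t(\theta,\theta_*)\ge K_t(\theta_*,\theta_*)$ for all $\theta$.*

### 3.4 Examples

**Example 1: multi-channel problem.** Let exactly $k$ of $n$ coordinates equal $\pm b$, where $b$ is fixed and $k^2/n\to\lambda\in(0,\infty)$. Then $Q/b^2$ is a sum of a Poisson($\lambda$) number of random signs. Formula (3.2) gives $u^2(1)=\lambda(\cosh b^2-1)$, which is (2.1). For two such alternatives $K_1=2\sqrt{\lambda\lambda'}\sinh^2(bb'/2)$, which gives the correlation (5.28) of [17].

If $k^2/n\to0$, two random supports are disjoint with high probability. Corollary 3.1 then explains the abrupt transitions found in [16, 17].

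**Example 2: hidden graphs.** Hide any weighted graph on $n$ vertices by relabelling its vertices, and observe all pairs with noise. Theorem 3.4 applies. If the graph has $o(n)$ edges, two random copies share no edge with high probability. The transition is then abrupt, whatever the shape and the weights.

**Example 3: spiked arrays.** Let $v=n^{-1/2}\sum_{j\le r}a_jb_j^{\top}$, with $r$ fixed. Let all entries of $a_j,b_j\in R^n$ be independent, with a fixed law of mean $0$ and variance $1$. The central limit theorem gives I, where $Q$ is a sum of $r^2$ independent products of two standard normal variables. Hence
$$u^2(t)=-\tfrac{r^2}2\log(1-t^4)$$
throughout the interior of the range of contiguity, with no further moment assumption.

For tensors $v=n^{-(l-1)/2}a_1^{\otimes l}$ with $l\ge3$ we get $Q=0$. Contiguity at $s$ then implies that all tests are asymptotically powerless at every $t<s$.

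**Example 4: the restrictions are needed.** A fixed orbit $\{v,-v\}$, $v\ne0$, violates S, and (1.2) fails for it. In the infinitely divisible case of [15], assumption I holds with $Q=0$, yet the likelihood ratio has a nondegenerate limit at $t=1$. So the atoms of $\tau$ must be excluded. The sharp results of [17] for growing $b$ also concern critical amplitudes, and our theorems do not contain them.

## 4 Lower bounds

### 4.1 Methods of the proofs

For $0<\rho<1$ let $U_\rho f(x)=Ef(\rho x+\sqrt{1-\rho^2}\,\xi)$. Then
$$E_vU_\rho f=E_{\rho v}f,\qquad U_\rho L_{\mu,t}=L_{\mu,\rho t}.$$
Each $f\in L^2(P_0)$ is an orthogonal sum $\sum_{d\ge0}\hat q_d$, with $q_d$ homogeneous of degree $d$. We call the $q_d$ the *components* of $f$. One has $U_\rho f=\sum\rho^d\hat q_d$. For $q$ homogeneous of degree $d$,
$$\big(q,\langle v,\cdot\rangle^d/d!\big)=q(v).\tag{4.1}$$
Also $\|qq'\|\le B\|q\|\|q'\|$, where $B$ depends only on the degrees.

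Lemmas 4.1–4.5 are proved in the Appendix.

**Lemma 4.1.** *Let $0\le f\le1$, $E_0f\le\delta$ and $\psi=\mathbf 1\{U_\rho f>\sqrt\delta\}$. Then $E_0\psi\le\sqrt\delta$, and for every $v$*
$$E_v(1-\psi)\cdot E_{\rho v}f\le\delta^{(1-\rho)/2}.$$

**Lemma 4.2.** *Let $\mu$ have mass at most $1$. Put $L=L_{\mu,t}$ and $A=\{v:P_{tv}(L\le K)\ge1/2\}$. Then $\mu(A^c)\le2E_0L\mathbf 1\{L>K\}$. For all polynomials $q$ and all $d$,*
$$\int_Aq(tv/2)^2\,d\mu\le4K\|q\|^2,\qquad 0\le\int_A\!\int_A\langle v,v'\rangle^d\,d\mu\,d\mu\le4K\,d!\,(4/t^2)^d.$$

**Lemma 4.3.** *Any priors have critical functions along a subsequence. If $\pi_n$ is $\Gamma_n$-invariant, $\tau_n$ can be taken invariant.*

For a multi-index $a$ with finite support put $p^a=\prod p_i^{a_i}$, $a!=\prod a_i!$ and $\deg a=\sum a_id_i$. Let $H_a$ be the corresponding product of monic Hermite polynomials.

**Lemma 4.4.** *A Gaussian system has the following properties.*

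*1) $\widehat{p_n^a}-H_a(G_n)\to0$ in $L^2(P_0)$, and $G_n\Rightarrow Z$ under $P_0$ with all moments. In particular, the $p_n^a/\sqrt{a!}$ are asymptotically orthonormal.*

*2) The function*
$$r_{n,i}(v)=E\big(G_{n,i}(v+\xi)-G_{n,i}(\xi)-p_{n,i}(v)\big)^2$$
*is a polynomial of degree at most $2d_i$, and $\|r_{n,i}\|\to0$. Moreover $r_{n,i}(0)=0$, and $r_{n,i}(tv)$ does not decrease in $t\ge0$.*

*3) If $r_{n,i}(v_n)\to0$ for $i\le k$, then under $P_{v_n}$ the vector $(G_{n,i}-p_{n,i}(v_n))_{i\le k}$ converges to $N(0,I_k)$ in total variation.*

A *bounded sequence* is a sequence $q_n$ of homogeneous polynomials of fixed degree $d\ge0$ with $\sup\|q_n\|<\infty$. A system *generates* it if for every $\varepsilon>0$ there is a fixed polynomial $F$, in finitely many variables, with $\limsup\|q_n-F(p_n)\|\le\varepsilon$.

**Lemma 4.5.** *Any countable family of bounded sequences is generated, along a subsequence, by one Gaussian system. The degrees of the system do not exceed the supremum of the given degrees. If S holds and the given polynomials are invariant, the system can be taken invariant.*

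Let $q_n,q_n'$ be generated sequences. By asymptotic orthonormality the limits $c_a=\lim(q_n,p_n^a)$ and $c_a'=\lim(q_n',p_n^a)$ exist, and Parseval's relations hold:
$$(q_n,q_n')\to\sum_a\frac{c_ac_a'}{a!},\qquad\lim_{m\to\infty}\limsup_n\Big\|q_n-\sum_{a:\ a_i=0,\ i>m}\frac{c_a}{a!}\,p_n^a\Big\|=0.\tag{4.2}$$

### 4.2 Proof of Theorem 3.2

*Step 1: choice of the system.* By Lemma 4.3 we may assume that $\tau_n$ are critical and $\tau_n(v)\Rightarrow\tau$. Let $\mathcal S\subset(0,\infty)$ be a countable dense set containing no atom of $\tau$. Let $L^s_{n,t}$ be $L_{\mu,t}$ for the restriction $\mu$ of $\pi_n$ to $\{\tau_n>s\}$.

Take a system that generates all components of all the functions
$$\min(L^s_{n,s'},K),\qquad s'<s,\quad s,s'\in\mathcal S,\quad K=1,2,\dots\tag{4.3}$$
By compactness, $(\tau_n(v),p_n(v))\Rightarrow(\tau,w)$ along a further subsequence.

*Step 2: the signal acts as a shift.* Call sets $A_n$ *regular* if there is $B$ such that, for all $d\ge1$ and all $q$ of degree at most $d$,
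$$\int_{A_n}q^2\,d\pi_n\le B^d\|q\|^2,\qquad\int_{A_n}\!\int_{A_n}R^{2d}\,d\pi_n\,d\pi_n\le B^d(2d)!.\tag{4.4}$$
Fix $s\in\mathcal S$. Apply C1 and Lemma 4.2 at amplitude $s/2$. For every $\varepsilon>0$ we obtain regular sets with
$$A_n\subset\{\tau_n>s\},\qquad\pi_n(\{\tau_n>s\}\setminus A_n)\le\varepsilon.\tag{4.5}$$
Therefore, on $\{\tau_n>s\}$, each $p_{n,i}(v)$ is tight and each $r_{n,i}(tv)$ tends to $0$ in probability. Tightness proves statement 1. On the same set,
$$G_{n,i}(tv+\xi)=G_{n,i}(\xi)+t^{d_i}p_{n,i}(v)+o_P(1),$$
and $G_n(\xi)$ is independent of $v$. So the image of the measure $L^s_{n,t}P_0$ under $G_n$ converges weakly to
$$\nu^s_t=P(Z+w(t)\in\cdot\,,\ \tau>s).$$

*Step 3: the system is asymptotically sufficient.* Let $t<s'<s$ with $s,s'\in\mathcal S$, and put $\rho=t/s'$. By C1, the function $L^s_{n,t}=U_\rho L^s_{n,s'}$ is close in $L^1$ to $U_\rho\min(L^s_{n,s'},K)$ for large $K$, uniformly in $n$. The latter is within $K\rho^D$ of its part of degree at most $D$.

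By the choice of the system and Lemma 4.4, there are therefore polynomials $F_j$ with
$$\limsup_nE_0|L^s_{n,t}-F_j(G_n)|\le1/j .$$
Since $G_n\Rightarrow Z$ with all moments, the $F_j(Z)$ form a Cauchy sequence in $L^1$. Call the limit $\Lambda^s_t(Z)$. For a bounded continuous $\varphi$ of finitely many coordinates,
$$E_0L^s_{n,t}\varphi(G_n)\to E\Lambda^s_t(Z)\varphi(Z).$$
By Step 2, $\Lambda^s_t$ is the density of $\nu^s_t$.

*Step 4: the remaining signals.* As $s\downarrow t$ in $\mathcal S$, the $\Lambda^s_t$ increase and converge in $L^1$ to a density $\Lambda_t$ of $P(Z+w(t)\in\cdot\,,\ \tau>t)$.

Take $s_0<t<s$ with $s_0,s\in\mathcal S$. The difference $L_{\pi_n,t}-L^s_{n,t}$ has two parts. The part from $\{s_0<\tau_n\le s\}$ has mean tending to $P(s_0<\tau\le s)$. This can be made arbitrarily small, because $t$ is not an atom. The part $L'$ from $\{\tau_n\le s_0\}$ tends to $0$ in $P_0$-probability, because C2 gives $E_0L'(1-\psi_n)\to0$ and $E_0\psi_n\to0$.

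So for every $\varepsilon>0$ there is a polynomial $F$ with
$$E|\Lambda_t(Z)-F(Z)|\le\varepsilon,\qquad\limsup_nP_0\big(|L_{\pi_n,t}-F(G_n)|>\varepsilon\big)\le\varepsilon.\tag{4.6}$$
This proves the joint convergence. Relation (3.1) follows, since the expression in (1.1) is 1-Lipschitz in $\lambda$. $\square$

**Remark 4.1.** The proof works for any critical functions and any system that generates the components of (4.3). We may thus require the system to generate countably many further bounded sequences. We may also use one system for finitely many sequences of priors. By (4.6), their likelihood ratios then converge jointly.

### 4.3 Proof of Theorem 3.3

We first identify a nonrandom shift. Let $A_n$ be regular sets as in (4.5), with $\liminf\pi_n(A_n)>0$. Put
$$h_{n,d}(y)=E(\langle v,y\rangle^d\mid v\in A_n)/d!.$$
By (4.1), $\|h_{n,d}\|^2=E(R^d\mid v,v'\in A_n)/d!$. So these are bounded sequences, and we take a system that generates them.

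**Lemma 4.6.** *Suppose $w$ is a.s. constant on $\{\tau>0\}$, and the law of $R$ given $v,v'\in A_n$ converges to that of $Q$. Then*
$$(h_{n,d},p_n^a)\to w^a\qquad\text{for }\deg a=d.\tag{4.7}$$
*If $c(t)>0$, then $|w(t)|^2=\log Ee^{t^2Q}<\infty$ and*
$$\Lambda_t=c(t)\exp\big(\langle w(t),Z\rangle-|w(t)|^2/2\big).$$

*Proof.* By (4.1), the left side of (4.7) is $E(p_n^a(v)\mid A_n)$. On $A_n$ the integrand tends to $w^a$ in probability, and it is bounded in $L^2$ by (4.4). This proves (4.7).

By (4.4) the conditional moments of $R$ converge. Hence (4.2) gives
$$\frac{EQ^d}{d!}=\sum_{\deg a=d}\frac{w^{2a}}{a!},\qquad\text{and so}\qquad\sum_{d\ge0}\frac{t^{2d}EQ^d}{d!}=\exp|w(t)|^2.\tag{4.8}$$
If $c(t)>0$, the law of $Z+w(t)$, for the constant value of $w$, is absolutely continuous with respect to that of $Z$. By the Cameron–Martin theorem, $|w(t)|<\infty$ and $\Lambda_t$ has the stated form.

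The terms of the series in (4.8) are nonnegative. Its even terms give $E\cosh(t^2Q)<\infty$, so its sum is $Ee^{t^2Q}$. $\square$

*Proof of statement 1.* It suffices to prove the limits along a further subsequence of any subsequence. So we may use Theorem 3.2 with the system just chosen.

Let $f$ be bounded and continuous, and put $f_0=f-Ef(Q)$. Consider the symmetric operator on $L^2(\pi_n)$ with kernel $f_0(\langle v,v'\rangle)$. The trace of its fourth power is
$$Ef_0(R_{12})f_0(R_{23})f_0(R_{34})f_0(R_{41}),$$
which tends to $0$ by I. Its norm therefore tends to $0$, and
$$\sup_{|\varphi|,|\varphi'|\le1}\big|E\,(f(R)-Ef(R))\,\varphi(v)\varphi'(v')\big|\to0.\tag{4.9}$$
In particular, $R\Rightarrow Q$ also conditionally on $v,v'\in A_n$.

Now take any sets as in (4.5) with measure bounded below. Let $\varphi_n$ be uniformly bounded, supported in $A_n$, and of mean zero. For $p_n=p_{n,i}$ and $d=d_i$, relation (4.1) gives
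$$(E\varphi_n(v)p_n(v))^2\le\|p_n\|^2\,E\big(R^d\varphi_n(v)\varphi_n(v')\big)/d!\to0 .$$
For the limit, truncate $R^d$ by (4.4) and apply (4.9).

Let $\bar p_n$ be the mean of $p_n$ on $A_n$. Take for $\varphi_n$ the sign of $p_n-\bar p_n$, centred on $A_n$. We obtain $\int_{A_n}|p_n-\bar p_n|\,d\pi_n\to0$. Since $\varepsilon$ and $s$ in (4.5) can be arbitrarily small, $w_i$ is constant on $\{\tau>0\}$. Lemma 4.6 gives the limit of $L_{\pi_n,t}$, and (3.1) gives (3.3).

If $P_{\pi_n,s}$ is contiguous, C2 forces $\pi_n(\tau_n\le s')\to0$ for every $s'<s$. Thus $\tau\ge s$ along every subsequence on which it is defined. This proves the last assertion.

*Proof of statement 2.* We use three steps.

*Step 1: the shift is nonrandom.* Take any subsequence and system as in Theorem 3.2. Here $\tau\ge s>t$. By Legendre duality, the limits (3.1) determine the concave function $\lambda\mapsto E\min(\Lambda_t,\lambda)$, and hence the law of $\Lambda=\Lambda_t$. This law is that of $e^{u\zeta-u^2/2}$. Thus
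$$E\Lambda^3=(E\Lambda^2)^3<\infty .$$

Put $W=w(t)$, and let $W',W''$ be independent copies. Each $W_i$ is integrable, since $E|Z_i+W_i|=E\Lambda|Z_i|<\infty$. Let $\Lambda^{(m)}=E(\Lambda\mid Z_1,\dots,Z_m)$ and $g(W,W')=\exp\sum_{i\le m}W_iW_i'$. Gaussian integration gives
$$E(\Lambda^{(m)})^2=Eg(W,W'),\qquad E(\Lambda^{(m)})^3=Eg(W,W')g(W',W'')g(W'',W).$$

Let $\chi=\mathbf 1\{\max_{i\le m}|W_i|\le M\}$, and let $J$ be the operator with kernel $\chi(W)g(W,W')\chi(W')$. It is nonnegative definite, and $\operatorname{tr}J^3\le E\Lambda^3$. For a bounded $\varphi(W)$ with mean $0$ and variance $1$, Jensen's inequality gives
$$\langle1,J1\rangle^3+\langle\varphi,J\varphi\rangle^3\le\operatorname{tr}J^3.$$
Expanding the exponential shows that $\langle\varphi,J\varphi\rangle\ge(E\varphi\chi W_i)^2$ for $i\le m$. Let $M\to\infty$ and then $m\to\infty$. We obtain
$$(E\Lambda^2)^3+(E\varphi W_i)^6\le E\Lambda^3.$$
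So $E\varphi W_i=0$ for every such $\varphi$, and $w$ is constant.

*Step 2: all polynomials are nearly constant.* Fix $\varepsilon\in(0,1)$. By contiguity and Lemma 4.2 there are regular sets with $\pi_n(A_n)\ge1-\varepsilon$. Let $E'$ denote expectation with all signals conditioned on $A_n$.

Let $q_n$ be a bounded sequence. Along a further subsequence of any subsequence, it is generated by a system to which Step 1 applies. By (4.4),
$$E'|q_n-F(p_n)|\le B\|q_n-F(p_n)\|,\qquad E'|F(p_n)-F(w)|\to0 .$$
Here we discard the terms of $F(p_n)$ whose degree differs from that of $q_n$, so $B$ does not depend on $F$. It follows that, along the whole sequence,
$$E'|q_n(v)-E'q_n(v)|\to0.\tag{4.10}$$

*Step 3: independence.* Let $|\varphi_n|,|\varphi_n'|\le1$. The polynomials $q_n(y)=E'\langle y,v'\rangle^d\varphi_n'(v')$ form a bounded sequence, by (4.1) and (4.4). Apply (4.10) to them, and also to the same polynomials with $\varphi_n'=1$. This gives
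$$E'R^d\varphi_n(v)\varphi_n'(v')=E'R^d\cdot E'\varphi_n\cdot E'\varphi_n'+o(1).$$

By (4.4), the laws of $R$ under $E'$ have a uniformly bounded exponential moment. Polynomials are therefore dense in $L^1$ of any of their limits, and (4.9) holds under $E'$ for every bounded continuous $f$. Letting $\varepsilon\to0$, we obtain (4.9) under $\pi_n$, together with tightness of $R$.

Pass to a subsequence with $R\Rightarrow Q$, and consider $Ef_1(R_{12})f_2(R_{23})f_3(R_{34})f_4(R_{41})$ for bounded continuous $f_j$. With $v_3,v_4$ fixed, (4.9) allows us to replace $f_1(R_{12})$ by its mean, at a cost $o(1)$. The other factors are replaced in turn. This proves I. $\square$

### 4.4 Proof of Theorem 3.4, statement 1, and of Corollary 3.1

Let $\pi_n$ be the invariant prior on the orbit $V_n$. The Neyman–Pearson test is invariant, so its power is constant on the orbit. Hence $\beta(\alpha,tV_n)=\beta(\alpha,\pi_n,t)$.

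Invariant critical functions are constant on $V_n$. So along a subsequence $\tau$ is a constant $t^*$. By C2 the error tends to $0$ for $t>t^*$.

Let $t^*>0$ and take $s<t^*$. The sets (4.5) supplied by Lemma 4.2 are invariant and have positive measure for large $n$, so they contain $V_n$. Thus the orbits themselves are regular, and $R\Rightarrow Q$ along a further subsequence. Assumption S has not been used so far.

Let $\Sigma$ be the covariance operator of $v^{\otimes d}$ on symmetric tensors. It commutes with $\Gamma_n$ and vanishes on invariant tensors. By S, the multiplicity of every positive eigenvalue is at least some $M_n\to\infty$. Since $\Sigma$ is dominated by the second moment operator,
$$M_n\|\Sigma\|_{\rm op}^2\le\|\Sigma\|_{\rm HS}^2\le ER^{2d}\le B .$$
So $\operatorname{Var}p_{n,i}(v)\to0$, and $w$ is constant. Lemma 4.6 with $A_n=V_n$, together with (3.1), proves statement 1.

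We turn to the corollary. If $R\to0$, then I holds with $Q=0$. By Theorem 3.3 the error tends to $1-\alpha$ for $t<t^*$, and it tends to $0$ for $t>t^*$. The assumption at $t=1$ forces $t^*=1$ along every such subsequence. This is (3.5).

Conversely, (3.5) gives $t^*\ge1$. At $t=1/2$ we then have $E\Lambda_t=1$, and the power of the Neyman–Pearson test in the limit problem equals its level. Hence $\Lambda_t=1$, so $Z+w(t)$ has the law of $Z$. Characteristic functions show that $w=0$. By (4.8), $EQ^2=0$ for every subsequential limit $Q$. $\square$

## 5 Upper bounds

### 5.1 Cumulant tests

We prove statement 2 of Theorem 3.4. By Lemma 4.6, $\log Ee^{t^2Q}=\sum_it^{2d_i}w_i^2$ for $t<t^*$. Therefore
$$\kappa_d(Q)/d!=\sum_{i:\,d_i=d}w_i^2\ge0 .$$

As formal series graded by degree, $\sum_dh_{n,d}=\exp\sum_dk_{n,d}$. So $k_{n,d}$ is a fixed polynomial in $h_{n,1},\dots,h_{n,d}$. By (4.2) and (4.7), $h_{n,d}$ is approximated in norm by the part of degree $d$ of $\exp\sum_{i\le m}w_ip_{n,i}$. Multiplication is bounded, so
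$$\lim_{m\to\infty}\limsup_n\Big\|k_{n,d}-\sum_{i\le m,\ d_i=d}w_ip_{n,i}\Big\|=0 .$$

Under $P_0$ the statistic in (3.4) thus converges, jointly with $L_{\pi_n,t}$, to $\sum_{d_i\le D}t^{d_i}w_iZ_i\sim N(0,u_D^2)$. By Le Cam's third lemma, its limit under $P_{\pi_n,t}$ is $N(u_D^2,u_D^2)$. The statistic is invariant, so it has the same law at all points of $tV_n$. $\square$

### 5.2 Proof of Theorem 3.1

If the theorem is false, there are sets $V_n$ for which its conclusion fails with $m=n$. We show that along a subsequence the conclusion holds with a fixed $k$.

Put
$$\sigma=\sqrt\rho,\qquad\eta=\alpha\varepsilon/5,\qquad\delta=\eta^{4/(1-\sigma)},\qquad D=\lceil(1-\sigma)^{-1}\log(2/\delta)\rceil .$$
Then $\sigma^D\le\delta/2$, and $D$ obeys the bound on the degrees in the theorem.

*Test procedures.* Take tests $\psi_n$ of level $\alpha$ whose error on $\rho V_n$ is at most $\beta(\alpha,\rho V_n)+\eta$. Put $f_n=U_\sigma\psi_n$, so that $E_{\sigma v}f_n=E_{\rho v}\psi_n$.

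Take a system of degrees at most $D$ that generates the components of $\psi_n$ up to degree $D$. By Lemma 4.4 there is a polynomial $F$ in $k$ variables with $E_0|f_n-F(G_n)|\le\delta$ for large $n$. From now on $p_n$ and $G_n$ have only these $k$ coordinates.

Let $\varphi$ be $F$ truncated to $[0,1]$, and put
$$e_n=|f_n-\varphi(G_n)|,\qquad r_n=\sum_{i\le k}r_{n,i}.$$
Then $0\le e_n\le1$ and $E_0e_n\le\delta$. Define
$$V_n''=\{v\in V_n:\ E_{\sigma v}e_n>\eta\ \text{ or }\ r_n(v)>\|r_n\|^{1/3}\},\qquad V_n'=V_n\setminus V_n''.$$
Let $\chi_n$ be the test that rejects when $U_\sigma e_n>\sqrt\delta$ or $|\hat r_n|>\|r_n\|^{2/3}$.

*The first kind error.* By Lemma 4.1 and Chebyshev's inequality,
$$E_0\chi_n\le\sqrt\delta+\|r_n\|^{2/3}\le2\eta$$
for large $n$.

*The second kind error.* If $E_{\sigma v}e_n>\eta$, Lemma 4.1 gives $E_v(1-\chi_n)\le\eta^2/\eta=\eta$.

For the other points of $V_n''$ we use the Carbery–Wright inequality [6]. It states that a nonzero polynomial $g$ of degree at most $d$ satisfies
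$$P\big(|g(\xi)|\le\lambda(Eg^2(\xi))^{1/2}\big)\le Bd\lambda^{1/d}$$
with an absolute $B$. Take $g(\xi)=\hat r_n(v+\xi)$. Its mean is $r_n(v)>\|r_n\|^{1/3}$, so $E_v(1-\chi_n)\le2BD\|r_n\|^{1/(6D)}\to0$.

Thus $\chi_n$ has error at most $\eta$ on $V_n''$ for large $n$. This proves (b).

*The reduced problem.* On $V_n'\cup\sigma V_n'\cup\{0\}$ we have $r_n\to0$ uniformly. By Lemma 4.4, for large $n$ the law of $G_n$ under $P_v$ is within $\eta$ of $N(p_n(v),I_k)$, uniformly on this set. This proves (a).

A test of level $\alpha+\gamma$ can be multiplied by $\alpha/(\alpha+\gamma)$. Hence, for any set $W$,
$$\beta(\alpha,W)\le\beta(\alpha+\gamma,W)+\gamma/\alpha.\tag{5.1}$$

Let $\varphi'$ be a test of level $\alpha$ in $R^k$. The test $\max(\varphi'(G_n),\chi_n)$ has level at most $\alpha+3\eta$. Its error on $V_n$ exceeds that of $\varphi'$ on $p_n(V_n')$ by at most $\eta$. By (5.1),
$$\beta(\alpha,V_n)\le\beta(\alpha,p_n(V_n'))+4\eta/\alpha .$$

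In the other direction, $E\varphi(Z)\le\alpha+2\eta$. For $v\in V_n'$,
$$1-E\varphi(Z+p_n(\sigma v))\le1-E_{\sigma v}f_n+2\eta\le\beta(\alpha,\rho V_n)+3\eta .$$
The observation $Z+p_n(\sigma v)$ can be simulated from $Z+p_n(v)$: multiply coordinate $i$ by $\sigma^{d_i}$ and add independent noise of variance $1-\sigma^{2d_i}$. By (5.1),
$$\beta(\alpha,p_n(V_n'))\le\beta(\alpha,\rho V_n)+5\eta/\alpha .$$
This proves (c) and gives the required contradiction. $\square$

### 5.3 Proof of Theorem 3.5

For statement 1, repeat Section 5.2 along a sequence of invariant counterexamples. Averaging over $\Gamma_n$ makes $\psi_n$ invariant without increasing its maximal error. Lemma 4.5 then gives an invariant system. The functions $e_n$ and $r_n$ are invariant, and so is the partition.

For statement 2 it suffices to work along a further subsequence of any subsequence. By Section 4.4, each orbit has critical amplitude at least $s$. With one system for all $\theta$, the shifts $w_\theta$ are constant. The likelihood ratios of the invariant priors $\pi_{n,\theta}$ converge jointly to
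$$\exp\big(\langle w_\theta(t),Z\rangle-|w_\theta(t)|^2/2\big).$$

By (4.1), the $d$-th moment of the scalar product between two orbits is $d!\,(h_{n,d,\theta},h_{n,d,\theta'})$. So (4.2) and (4.7) give
$$\frac{EQ_{\theta\theta'}^d}{d!}=\sum_{\deg a=d}\frac{w_\theta^aw_{\theta'}^a}{a!}.$$
Multiply by $t^{2d}$ and sum. The series converges absolutely, and as in Lemma 4.6 we obtain $K_t(\theta,\theta')=\langle w_\theta(t),w_{\theta'}(t)\rangle$.

Averaging over the group reduces the adaptive problem to the finite alternative $\{P_{\pi_{n,\theta},t}\}$. By the minimax theorem, its error is the maximum of
$$E_0\min\Big(\sum_\theta\gamma_\theta L_{\pi_{n,\theta},t},\,\lambda\Big)-\lambda\alpha$$
over probability vectors $\gamma$ and $\lambda\in[0,1/\alpha]$. These functions of $(\gamma,\lambda)$ are uniformly Lipschitz. So the maxima converge to the corresponding maximum for the shifts $w_\theta(t)$, which is $\beta(\alpha,\{y_\theta\})$.

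If $y_{\theta_*}=0$, both sides of the last equivalence hold. Otherwise the unique most powerful test against $y_{\theta_*}$ rejects when $\langle x,y_{\theta_*}\rangle>z_\alpha|y_{\theta_*}|$. There is no loss exactly when this test has at least the same power at every $y_\theta$. That condition is $\langle y_\theta,y_{\theta_*}\rangle\ge|y_{\theta_*}|^2$. $\square$

## 6 Appendix

### 6.1 Proof of Lemmas 4.1 and 4.2

Borell's inequality [5, 20] states that, for $f,g\ge0$ and standard Gaussian vectors $\xi,\xi'$ with correlation $\rho$,
$$Ef(\xi')g(\xi)\ge\big(Ef^{1-\rho}(\xi')\,Eg^{1-\rho}(\xi)\big)^{1/(1-\rho)} .$$
Applied to $f(\rho v+\cdot)$ and $g(v+\cdot)$, it gives
$$E_v(g\,U_\rho f)\ge\big(E_{\rho v}f^{1-\rho}\cdot E_vg^{1-\rho}\big)^{1/(1-\rho)}.\tag{6.1}$$

In Lemma 4.1, the bound on the level is Markov's inequality. Take $g=1-\psi$ in (6.1). The left side is at most $\sqrt\delta$, and $f^{1-\rho}\ge f$. This proves the second bound.

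In Lemma 4.2, the first assertion holds because $P_{tv}(L>K)>1/2$ off $A$. Apply (6.1) at the point $tv$, with $\rho=1/2$, $f=\hat q^2$ and $g=\mathbf 1\{L\le K\}$. For $v\in A$ this gives
$$E_{tv}(g\,U_{1/2}f)\ge q(tv/2)^2/4 .$$
The integral of the left side over $\mu$ is $E_0(Lg\,U_{1/2}f)\le K\|q\|^2$. This proves the bound for $q$.

Finally, let $h(y)=\int_A\langle v,y\rangle^d\,d\mu/d!$. By (4.1) and the bound just proved,
$$\frac1{d!}\int_A\!\int_A\langle v,v'\rangle^d\,d\mu\,d\mu=\|h\|^2=\int_Ah\,d\mu\le(4K)^{1/2}(2/t)^d\|h\|.$$
The last assertion follows. $\square$

### 6.2 Proof of Lemma 4.3

Enumerate the positive rationals as $s_1,s_2,\dots$ and put $L_{n,j}=L_{\pi_n,s_j}$. Pass to a subsequence along which $E_0L_{n,j}\mathbf 1\{L_{n,j}\le K\}\to c_{j,K}$ for all positive integers $j,K$. Choose integers $K_n\to\infty$, $K_n\ge3$, so slowly that for every $j$
$$E_0L_{n,j}\mathbf 1\{L_{n,j}\le K_n\}\to\sup_Kc_{j,K}.$$
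Then $L_{n,j}\mathbf 1\{L_{n,j}\le K_n\}$ is uniformly integrable for each $j$.

Put $X_{n,j}=\{L_{n,j}>K_n\}$, so that $P_0(X_{n,j})\le1/K_n$. With $l_n=\log K_n$ and $\min\emptyset=\infty$, define
$$\tau_n(v)=\min\{s_j:\ j\le l_n,\ P_{s_jv}(X_{n,j})>1/l_n\}.$$
This function is invariant if $\pi_n$ is.

To check C1, take $s_j\in(t,s)$. For large $n$, the inequality $\tau_n(v)>s$ implies $P_{s_jv}(X_{n,j})\le1/l_n$. So $L_{\mu_n,s_j}$ has integral at most $1/l_n$ over $X_{n,j}$, and it is at most $L_{n,j}$ elsewhere. It is therefore uniformly integrable. So is its image $L_{\mu_n,t}$ under $U_{t/s_j}$.

To check C2, apply Lemma 4.1 for each $j\le l_n$ with $s_j\le s$, taking $f=\mathbf 1_{X_{n,j}}$, $\rho=s_j/t$ and $\delta=1/K_n$. The maximum of these tests has level at most $l_nK_n^{-1/2}$. If $\tau_n(v)\le s$, its error at $tv$ is at most $l_nK_n^{-(1-s/t)/2}$. Both bounds tend to $0$. $\square$

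### 6.3 Proof of Lemma 4.4

We use three standard facts [23]: the identity $\|p\|^2=d!\,|T|^2$, the product formula for Hermite polynomials, and the dimension-free equivalence of all $L^q(P_0)$ norms, $1\le q<\infty$, on polynomials of bounded degree. The normality in statement 1 is part of the fourth moment theorem of Nualart, Peccati and Tudor (see [23]).

*Statement 1.* Let $T,T'$ be the tensors of $p_{n,i},p_{n,k}$. By the product formula, $M_{ik}=\langle\nabla G_{n,i},\nabla G_{n,k}\rangle$ is a fixed linear combination of the Hermite polynomials of the contractions $T\otimes_jT'$, $1\le j\le\min(d_i,d_k)$.

If $j<d_i$, then $|T\otimes_jT'|\le\|T_j\|_{\rm op}|T'|\to0$. The case $j<d_k$ is symmetric. Only the constant term $d_i(p_{n,i},p_{n,k})$ remains. So $M_{ik}\to d_i\delta_{ik}$ in every $L^q$ with $q<\infty$.

Let $\mathcal L=\Delta-\langle x,\nabla\rangle$, so that $\mathcal LG_{n,i}=-d_iG_{n,i}$. The chain rule and Hermite's equation give
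$$(\mathcal L+\deg a)\,H_a(G_n)=\sum_{i,k}(M_{ik}-d_i\delta_{ik})\,(\partial_i\partial_kH_a)(G_n)\to0\quad\text{in }L^2 .$$
Hence all components of $H_a(G_n)$ of degree other than $\deg a$ tend to zero. The component of degree $\deg a$ is the leading homogeneous part of this polynomial, which is $p_n^a$.

In particular, $E_0H_a(G_n)\to0$ for $a\ne0$. So all moments of $G_n$ converge to those of $Z$.

*Statement 2.* The map $p\mapsto\hat p$ commutes with translations. Expanding $p_{n,i}(v+y)$ in $y$, with $d=d_i$, we get
$$r_{n,i}(v)=\sum_{0<j<d}\binom dj^2(d-j)!\,|T_jv^{\otimes j}|^2 .$$
The polynomial $|T_jv^{\otimes j}|^2=\langle T_j^*T_j,v^{\otimes2j}\rangle$ has norm at most
$$\sqrt{(2j)!}\,\|T_j^*T_j\|_{\rm HS}\le\sqrt{(2j)!}\,\|T_j\|_{\rm op}|T|\to0 .$$
The other assertions are read off from the formula.

*Statement 3.* We use the following theorem of Nourdin, Nualart and Poly [22]. Let $Y_n$ be $k$-dimensional vectors of centred Gaussian polynomials of bounded degree that converge in law. If $E\det(\langle\nabla Y_{n,i},\nabla Y_{n,j}\rangle)_{i,j}$ is bounded away from $0$, they converge in total variation.

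Take $Y_n=G_n(v_n+\xi)-p_n(v_n)$. Then $Y_n-G_n(\xi)\to0$ in $L^2$. The degrees are bounded, so the same holds for the gradients. Thus $Y_n\Rightarrow N(0,I_k)$, and the mean determinant tends to $\prod_{i\le k}d_i>0$. $\square$

### 6.4 Proof of Lemma 4.5

Fix a free ultrafilter $\mathcal U$ on the positive integers. Let $\mathcal H_d$ be the space of bounded sequences of degree $d$, with scalar product $\lim_{\mathcal U}(q_n,q_n')$, modulo null sequences. It is an ultraproduct of Hilbert spaces, hence a Hilbert space. Multiplication is a bounded bilinear map $\mathcal H_j\times\mathcal H_{d-j}\to\mathcal H_d$.

For $d\ge1$ let $\mathcal P_d$ be the orthogonal complement in $\mathcal H_d$ of all such products with $0<j<d$. Let $(p_n)\in\mathcal P_d$ have tensors $T$. For polynomials $q,q'$ with symmetric tensors $A,A'$ of orders $j$ and $d-j$,
$$(p_n,qq')=d!\,\langle T_jA,A'\rangle .$$
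For each $n$ take for $A,A'$ a leading pair of unit singular vectors of $T_j$, chosen symmetric. Orthogonality gives $\lim_{\mathcal U}\|T_j\|_{\rm op}=0$.

Choose an orthonormal basis in each $\mathcal P_d$. By induction on $d$, every element of $\mathcal H_d$ is a limit of polynomials in basis elements of degrees at most $d$. Countably many basis elements suffice to approximate all the given sequences to all accuracies $1/l$.

Choose representatives of these elements. The defining properties of a Gaussian system and the approximations now amount to countably many numerical limits along $\mathcal U$. By a diagonal choice they all hold along one subsequence.

In the invariant case, form $\mathcal H_d$ from invariant polynomials only. We need only check again that $\lim_{\mathcal U}\|T_j\|_{\rm op}=0$. Suppose $\|T_j\|_{\rm op}\ge c>0$ for a set of $n$ belonging to $\mathcal U$. The leading eigenspace of $T_j^*T_j$ is a subrepresentation in the symmetric tensors of order $j$, of dimension at most $|T|^2/c^2$. By S it consists of invariant tensors for large $n$. So $A$ and $A'=T_jA/|T_jA|$ are invariant, which contradicts orthogonality to products. $\square$
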